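# The Exact Approximation Threshold for the Explained Variance of Size-Constrained $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euclidean $k$-means with constraints on the cluster sizes, where the goal is to maximize the explained variance and the dimension is part of the input. Fix $k$ and any rational polytope of allowed cluster proportions in which every proportion is positive. We define a constant $\alpha$ by a Gaussian variational problem. For every $\epsilon>0$, a randomized polynomial-time algorithm achieves the ratio $\alpha-\epsilon$, and achieving $\alpha+\epsilon$ is NP-hard. The hardness uses no unproved hypothesis. When the cluster sizes must be within a fixed factor $c$ of each other, we show that
$$\alpha=\Theta\Big(\frac1k\log\Big(1+\frac{k}{\log 2c}\Big)\Big).$$
For clusters of equal size, $\alpha=(2+o(1))\ln k/k$ as $k\to\infty$, and $\alpha=2/\pi$ when $k=2$.

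## 1. Introduction

In the $k$-means problem, a multiset $P$ of $n$ points in $\mathbb R^d$ is split into clusters $P_1,\dots,P_k$, and each point pays its squared distance to the centroid $\mu(P_j)$ of its cluster. Write $\beta_j=|P_j|/n$. The variance of $P$ decomposes as
$$\frac1n\sum_{p\in P}\|p-\mu(P)\|^2=\frac1n\sum_j\sum_{p\in P_j}\|p-\mu(P_j)\|^2+\sum_j\beta_j\|\mu(P_j)-\mu(P)\|^2 .$$
The last sum is the *explained variance* of the partition. A partition minimizes the cost exactly when it maximizes the explained variance.

Exact optimization is NP-hard already for $k=2$ [1]. For fixed $k$, Kumar, Sabharwal, and Sen [18] approximated the cost within $1+\epsilon$ in linear time. Ding and Xu [10] obtained approximation schemes under side constraints. Bhattacharya, Jaiswal, and Kumar [6] reduced the number of candidate solutions in such schemes to $2^{\tilde O(k/\epsilon)}$. Nearly matching conditional lower bounds on the running time are now known [8, 16]. Feng and Fu [11] generated the candidates for $k=2$ faster by separating balanced from unbalanced solutions. They also proved that 2-means with two equal clusters is NP-hard.

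These schemes give no information when the optimum explains only a small part of the variance, because every feasible partition is then nearly optimal in cost. In the hard instances of [11], for example, all bisections have the same cost up to a factor $1+O(1/n)$. A guarantee on the explained variance remains meaningful on such inputs. We determine the best guarantee of this kind.

**Definition 1.** Let $k\ge2$. A *size constraint* is a nonempty rational polytope $\mathcal C$ of probability vectors on $[k]$, all of whose points have positive coordinates. A partition of $P$ is *feasible* if $(\beta_1,\dots,\beta_k)\in\mathcal C$. The largest explained variance of a feasible partition is $\mathrm{OPT}(P)$. Inputs are assumed to have a feasible partition.

Examples are prescribed proportions, positive lower bounds together with capacities, and the *$c$-balanced* constraint of [11], which requires $\beta_i\le c\beta_j$ for all $i,j$.

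The closest earlier results concern positive semidefinite quadratic objectives without size constraints. Nesterov [19] approximated $\max_{s\in\{\pm1\}^n}\|\sum_i s_ip_i\|^2$ within $2/\pi$. Briët, Regev, and Saket [7] proved that doing better is NP-hard. Applied to the points $\pm p_i$, their theorem already gives the hardness half of our result for two equal clusters. Khot and Naor [17] found the threshold of kernel clustering under the Unique Games Conjecture; that problem has neither size constraints nor normalization by size. Bhaskara et al. [5] gave an $O(\log^2n)$-approximation for a normalized objective related to unconstrained 2-means.

Size constraints have been an obstacle to tight hardness results. Raghavendra [22] showed, under the Unique Games Conjecture, that one semidefinite program is optimal for all constraint satisfaction problems. Raghavendra and Tan [23] developed rounding under cardinality constraints. The hardness results of Ghoshal and Lee [12] for that setting assume the Small Set Expansion Hypothesis. Hopkins and Li [14] use the same hypothesis to show that it is hard to certify that no small subset of a point set has a distant centroid.

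This paper associates a constant $\alpha(\mathcal C)$ with each size constraint (Definition 3). For fixed $k$, $\mathcal C$ and $\epsilon>0$, with $d$ part of the input, we prove the following.

* A randomized polynomial-time algorithm finds a feasible partition whose expected explained variance is at least $(\alpha(\mathcal C)-\epsilon)\mathrm{OPT}(P)$ (Theorem 12).
* Approximating $\mathrm{OPT}(P)$ within $\alpha(\mathcal C)+\epsilon$ is NP-hard (Theorem 17).

Thus $\alpha(\mathcal C)$ is the exact threshold for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant is defined as an infimum, and we do not have a closed form for it in general. For $c$-balanced clusters, Theorem 22 evaluates it up to an absolute constant factor for all $k$ and $c$. Our results do not cover constraints that permit clusters of size $o(n)$.

Section 2 contains definitions and known tools, and Section 3 outlines the proofs. Section 4 gives the algorithm, and Section 5 proves NP-hardness. Section 6 evaluates the threshold for balanced clusters.

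## 2. Preliminaries

We translate $P=\{p_1,\dots,p_n\}$ so that $\mu(P)=0$. Let $\beta_0>0$ be the smallest coordinate occurring in $\mathcal C$, and let $\mathcal C_n=\mathcal C\cap\frac1n\mathbb Z^k$. Unmarked norms of matrices and tensors are Euclidean (Frobenius) norms.

**Definition 2.** Let $x$ be a centered random vector with finite variance. A *label* is a random variable $J\in[k]$ jointly distributed with $x$. If $J$ has law $\beta$, put
$$B(x,J)=\mathbb E\|\mathbb E[x\mid J]\|^2=\sum_j\|\mathbb E[x\,1_{J=j}]\|^2/\beta_j .$$
Let $\mathrm{val}(x)$ be the supremum of $B(x,J)$ over labels whose law is in $\mathcal C$.

Conditional expectation is a contraction in $L_2$. Hence, for any coupling of $x$ and $x'$,
$$\big|\sqrt{\mathrm{val}(x)}-\sqrt{\mathrm{val}(x')}\big|\le(\mathbb E\|x-x'\|^2)^{1/2}.\tag{1}$$

**Definition 3.** A *model* is a finitely supported random triple $(\xi,y,z)$ with $y,z\in\mathbb R^k$, such that $y$ is a function of the *type* $\xi$, $\mathbb Ey=0$, and $\mathbb E[z\mid\xi]=0$. Its *point* is $x=(y,z)$. Its *Gaussian copy* is
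$$\tilde x=(y,g_1,\dots,g_{k^2}),$$
where, given $\xi$, the $g_t$ are independent centered Gaussian vectors with covariance $\mathrm{Cov}(z\mid\xi)$. Define
$$\alpha(\mathcal C)=\inf\ \frac{\mathrm{val}(\tilde x)}{\mathrm{val}(x)},$$
where the infimum is over models with $\mathrm{val}(x)>0$.

Models with $z=0$ show that $\alpha(\mathcal C)\le1$.

**Lemma 4.**

1. If $x$ is a uniformly random point of $P$ and $J$ has its law in $\mathcal C_n$, then $\mathrm{OPT}(P)\ge B(x,J)$.
2. Let $x$ be centered, let $J$ have any law $\rho$, and let $\beta\in\mathcal C$. Put $\theta=\min(1,\|\rho-\beta\|_\infty/\beta_0)$. Some label $J'$ with law $\beta$ satisfies $\mathbb E[x1_{J'=j}]=(1-\theta)\mathbb E[x1_{J=j}]$ for all $j$.
3. Let $\Delta=\max_{s\in[-1,1]^n}\|\frac1n\sum_is_ip_i\|$. Then $\mathrm{OPT}(P)\ge\beta_0^2\Delta^2$.
4. If $\mathcal C_n\neq\emptyset$, every point of $\mathcal C$ is within distance $O_{\mathcal C}(1/n)$ of $\mathcal C_n$.

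**Proof.** Statement 1: For a fixed law, the conditional probabilities of $J$ given the point range over a transportation polytope. Its vertices are partitions, and $B$ is convex on it.

Statement 2: Keep $J$ with probability $1-\theta$. Otherwise draw an independent label from $(\beta-(1-\theta)\rho)/\theta$. This vector is nonnegative, because $\rho_j\le(1+\theta)\beta_j$ when $\theta<1$.

Statement 3: Let $s$ attain $\Delta$, let $\bar s$ be its average, and take $\beta\in\mathcal C_n$. Give $p_i$ the label distribution $\beta+\frac{\beta_0}2(s_i-\bar s)(e_1-e_2)$. This label has law $\beta$ and value $(\beta_0\Delta/2)^2(1/\beta_1+1/\beta_2)\ge\beta_0^2\Delta^2$. Apply Statement 1.

Statement 4: The points of $\frac1n\mathbb Z^k$ in the affine hull of $\mathcal C$ form a translate of $\frac1n$ times a fixed lattice of full rank in that hull. Move the given point a distance $O(1/n)$ toward a fixed relative interior point of $\mathcal C$, and round. ∎

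**Lemma 5** [19]. If $Y$ is positive semidefinite with diagonal entries at most 1, then $n^{-2}\sum_{i,i'}Y_{ii'}\langle p_i,p_{i'}\rangle\le\frac\pi2\Delta^2$.

**Lemma 6** (Gebelein's inequality; see [15, Chapter 10]). Let $\zeta,\zeta'$ be jointly Gaussian vectors. Suppose that every linear function of $\zeta$ has correlation at most $\lambda$ with every linear function of $\zeta'$. Then the same holds for all square-integrable functions.

A *two-prover game* consists of a list of question pairs, sampled uniformly, and a predicate on the two questions and two answers from an alphabet $\Sigma$. It is *symmetric* if exchanging the provers preserves the distribution and the predicate.

**Theorem 7** [2, 24]. For every $\tau>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish the following two cases for a symmetric game.

* YES: Some strategy $\sigma$, used by both provers, always wins.
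* NO: Every pair of strategies wins with probability at most $\tau$.

Symmetry is obtained from the usual statement by making the two question sets disjoint and exchanging the provers with probability $1/2$.

For a symmetric tensor $T$ of order $m$ and a standard Gaussian vector $g$, define
$$I_m(T)=\frac1{\sqrt{m!}}\sum_{i_1,\dots,i_m}T_{i_1\dots i_m}\;{:}g_{i_1}\cdots g_{i_m}{:}\ .$$
The colons denote the Wick product, which replaces each power $g_i^r$ by the monic Hermite polynomial of degree $r$. Different orders are orthogonal, and $\mathbb E[I_m(T)I_m(T')]=\langle T,T'\rangle$. Every centered square-integrable function of $g$ has an expansion $\sum_{m\ge1}I_m(T_m)$.

A *flattening* of $T$ is the matrix obtained by using $p$ indices for rows and $m-p$ for columns, where $1\le p<m$. For a matrix $A$, put $\|A\|_4^4=\mathrm{tr}((AA^\top)^2)$.

**Theorem 8** [20, 21]. For all $D,N,M$ and $\eta>0$ there is $\delta\in(0,1]$, independent of the dimension of $g$, with the following property. Let $Y_b=\sum_{m=1}^DI_m(T_{m,b})$ for $b\in[N]$, with $\|T_{m,b}\|^2\le M$. Suppose that every flattening $A$ of every $T_{m,b}$ has $\|A\|_4\le\delta$. Let $G$ be a centered Gaussian vector whose covariance differs from that of $Y$ by at most $\delta$ in each entry. Then $|\mathbb E\Phi(Y)-\mathbb E\Phi(G)|\le\eta$ for every 1-Lipschitz function $\Phi$.

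The cited papers state this for sequences: convergent covariances and vanishing contractions imply joint convergence to a Gaussian. The contraction norms are the numbers $\|A\|_4^2$. The form above follows by passing to a subsequence of counterexamples, since bounded second moments make the convergence uniform over 1-Lipschitz functions.

## 3. Overview of the Method

As in Raghavendra's work [22], the same object yields both a rounding scheme and a hard instance. Here that object is a model.

The algorithm solves a semidefinite relaxation and decorrelates its solution by conditioning, following [4, 23]. The solution defines a model whose value is at least about $\mathrm{OPT}(P)$. Any good label for the Gaussian copy of this model rounds the solution, and decorrelation keeps the cluster sizes close to their means. The algorithm never computes this label. It projects $P$ onto a random subspace of constant dimension in which the label is guaranteed to work, and solves the problem there.

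The reduction produces point sets that contain a given model in the YES case, and are no easier to cluster than its Gaussian copy in the NO case. We take a constant number of players and let every pair play its own copy of a two-prover game. Each possible answer of each player receives an independent Gaussian vector. A winning strategy selects one vector per player. Polynomials in the sum of the selected vectors then approximate any desired partition.

A direction in the point set is a table of coefficients for such polynomials, and only monomials with mutually accepted answers are allowed. In the NO case, a bounded table with a large flattening would yield a good strategy for the game. So bounded tables give nearly Gaussian polynomials. Their variance is also nearly independent of the questions, because each copy of the game affects few monomials. Unbounded tables are handled by choosing the number of active players from a rapidly growing sequence.

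The contrast between product tensors and tensors with small flattenings comes from work on separable states [3, 13], whose reductions have superpolynomial size. Sharing a game between each pair of players keeps our reduction polynomial. Central limit theorems of the kind in Theorem 8 were used algorithmically by De and Servedio [9].

## 4. Approximation Algorithm for Size-Constrained $k$-Means

### 4.1. Setting Parameters

Let $\epsilon\in(0,1)$, $\eta=\epsilon/9$ and $\kappa=2k/\beta_0^3$. Choose $\delta\in(0,1)$ with
$$\kappa\delta^2\le\eta,\qquad k\sqrt{2\delta/(\eta\beta_0)}\le\eta\beta_0/\kappa,\tag{2}$$
and put $H=\lceil\delta^{-4}\rceil$. Inputs of constant size are solved by enumeration. By Lemma 4(4), we may therefore assume that $n\ge1/\delta$ and that $\mathcal C_n$ is $(\eta\beta_0/\kappa)$-dense in $\mathcal C$ in the maximum norm. We also assume $\mathrm{OPT}=\mathrm{OPT}(P)>0$. As is customary, semidefinite programming and Gaussian sampling are treated as exact.

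### 4.2. Algorithm Description

For $\beta\in\mathcal C_n$, consider variables $\chi_{ij}$ with the constraints
$$\chi_{ij}\chi_{ij'}=1_{j=j'}\,\chi_{ij},\qquad\sum_j\chi_{ij}=1,\qquad\sum_i\chi_{ij}=\beta_jn .$$
A *pseudo-expectation* of degree $2h$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2h$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the constraints. Its *value* is
$$\tilde{\mathbb E}\sum_j\Big\|\frac1n\sum_i\chi_{ij}p_i\Big\|^2\Big/\beta_j.$$

Let $q_i=(\tilde{\mathbb E}\chi_{ij})_j$. Let $K$ be the covariance matrix of $\chi$ under $\tilde{\mathbb E}$, with $k\times k$ blocks $K_{ii'}$. If $q_{ij}>0$, *conditioning* on $\chi_{ij}=1$ gives the pseudo-expectation $f\mapsto\tilde{\mathbb E}[\chi_{ij}f]/q_{ij}$, of degree $2h-2$.

We smooth these moments by putting
$$q_i'=(1-\eta)q_i+\eta\beta,\qquad K'_{ii}=\mathrm{diag}(q'_i)-q'_iq_i'^{\top},\qquad K'_{ii'}=(1-\eta)^2K_{ii'}\quad(i\ne i').\tag{3}$$
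Variance is concave in the distribution, so $K'_{ii}\succeq(1-\eta)K_{ii}$. Hence $K'\succeq(1-\eta)^2K\succeq0$.

**Algorithm** Project-and-Cluster$(P,\epsilon)$

Input: A centered multiset $P$ and an accuracy $\epsilon$.

Output: A feasible partition of $P$.

1. For each $\beta\in\mathcal C_n$, find a pseudo-expectation of degree $2H+2$ and maximum value.
2. Perform lines 3 to 6 for each pseudo-expectation obtained from one of these by fewer than $H$ conditionings.
3. Compute $q'$ and $K'$. Draw independent $\zeta^1,\dots,\zeta^{k^2}\sim N(0,K')$.
4. Put $a_j=\frac1n\sum_iq'_{ij}p_i$ and $b_j(\zeta)=\frac1n\sum_i\zeta_{ij}p_i$.
5. Let $W$ be the span of all $a_j$ and all $b_j(\zeta^t)$.
6. For each $\gamma\in\mathcal C_n$ and each $(v_1,\dots,v_k)$ in an $\eta$-net of the unit ball of $W^k$, use minimum-cost flow to find a partition with proportions $\gamma$ that maximizes $\sum_j\gamma_j^{-1/2}\langle v_j,\frac1n\sum_{p\in P_j}p\rangle$.
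7. Output the partition of largest explained variance found.

**End of Algorithm**

**Lemma 9.** Some pseudo-expectation considered in line 2 has value at least $(1-\eta)\mathrm{OPT}$ and satisfies $n^{-2}\sum_{i,i'}\|K_{ii'}\|\le\delta$.

**Proof.** Start with the proportions $\beta$ of an optimal partition, so that the initial value is at least $\mathrm{OPT}$. Repeatedly choose $i'$ uniformly, choose $j'$ with probability $q_{i'j'}$, and condition on $\chi_{i'j'}=1$. This preserves the expected value.

For a given $i'$, the expected decrease in the variance of $\chi_{ij}$ is
$$\sum_{j':\,q_{i'j'}>0}K_{ij,i'j'}^2/q_{i'j'}\ge\sum_{j'}K_{ij,i'j'}^2 .$$
The potential $\frac1n\sum_{i,j}\mathrm{Var}(\chi_{ij})$ lies in $[0,1]$. So after some number $h<H$ of steps, the expectation of $n^{-2}\sum\|K_{ii'}\|^2$ is at most $\delta^4$. By Markov's inequality and Cauchy–Schwarz, the required bound on $K$ then fails with probability at most $\delta^2$.

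By Lemmas 5 and 4(3), every value is at most $\frac\pi2k\Delta^2/\beta_0\le\kappa\,\mathrm{OPT}$. The failing outcomes therefore contribute at most $\kappa\delta^2\mathrm{OPT}\le\eta\,\mathrm{OPT}$ to the expected value. ∎

Fix this pseudo-expectation, and let $\zeta\sim N(0,K')$. Since $P$ is centered and $K'\succeq(1-\eta)^2K$,
$$\Lambda:=\sum_j\big(\|a_j\|^2+\mathbb E\|b_j(\zeta)\|^2\big)/\beta_j\ge(1-\eta)^3\,\mathrm{OPT}.\tag{4}$$

We now build a model. Let $f_1,\dots,f_k$ be an orthonormal basis of the span of the $a_j$. Let $N_1,\dots,N_k$ be an orthonormal basis of the span of the functions $b_j$, under the inner product $\mathbb E\langle b(\zeta),b'(\zeta)\rangle$. Pad both bases with zeros if necessary.

Gaussian conditional expectations are linear, so there are vectors $z(i,j)\in\mathbb R^k$ with
$$\mathbb E\big[\langle p_i,N_l(\zeta)\rangle\mid\zeta_i\big]=\sum_jz_l(i,j)\,\zeta_{ij}.\tag{5}$$
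Since $\sum_j\zeta_{ij}=0$, we can shift them so that $\sum_jq'_{ij}z(i,j)=0$. Choose $\xi=i$ uniformly and $J\sim q_i'$. Put $y=(\langle p_i,f_l\rangle)_l$ and $z=z(i,J)$.

**Lemma 10.** This model has $\mathrm{val}(x)\ge\Lambda$. Its Gaussian copy is distributed as
$$\tilde x_i=\Big(y(i),\ \sum_jz(i,j)\zeta^1_{ij},\ \dots,\ \sum_jz(i,j)\zeta^{k^2}_{ij}\Big)$$
for a uniformly random $i$.

**Proof.** The vector $\zeta_i$ has the same covariance as $e_J$ given $i$. This proves the second claim. Multiplying (5) by $\zeta_{ij}$ and taking expectations gives $q'_{ij}z_l(i,j)=\mathbb E[\zeta_{ij}\langle p_i,N_l\rangle]$. Averaging over $i$, we obtain
$$\mathbb E[z_l1_{J=j}]=\mathbb E\langle b_j,N_l\rangle,\qquad\mathbb E[y_l1_{J=j}]=\langle a_j,f_l\rangle .$$
The label $J$ has law $\beta$, and Parseval's identity gives $B(x,J)=\Lambda$. ∎

**Lemma 11.** Let $\Pi$ be the orthogonal projection onto $W$. Then $\mathbb E\,\mathrm{OPT}(\Pi P)\ge(\alpha(\mathcal C)-7\eta)\mathrm{OPT}$.

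**Proof.** By Lemma 10 and Definition 3, some label $J'$ with law $\beta'\in\mathcal C$ has $B(\tilde x,J')\ge(1-\eta)\alpha(\mathcal C)\Lambda$. Let $w_j(\tilde x)=\Pr[J'=j\mid\tilde x]$. Once the $\zeta^t$ are drawn, the probabilities $w_j(\tilde x_i)$ define a label on $P$. Put
$$S_j=\frac1n\sum_iw_j(\tilde x_i)p_i,\qquad\rho_j=\frac1n\sum_iw_j(\tilde x_i).$$

The nonzero random vectors among $f_l$ and $N_l(\zeta^t)$ are orthonormal in $L_2$, and they always lie in $W$. By (5), their $L_2$ inner products with $S_j$ are the coordinates of $\mathbb E[\tilde x1_{J'=j}]$. Bessel's inequality gives
$$\mathbb E\|\Pi S_j\|^2\ge\|\mathbb E[\tilde x1_{J'=j}]\|^2.\tag{6}$$

Next we control the sizes. We have $\mathbb E\rho=\beta'$. Each $\zeta_i$ lies in $\mathbf 1^\perp$, and $K'_{ii}\succeq\eta\beta_0I$ on that subspace because $q'_{ij}\ge\eta\beta_0$. For $i\ne i'$, linear functions of $(\zeta^t_i)_t$ and of $(\zeta^t_{i'})_t$ thus have correlation at most $\|K_{ii'}\|/(\eta\beta_0)$. Lemmas 6 and 9 give
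$$\mathrm{Var}(\rho_j)\le\frac1n+\frac{\delta}{\eta\beta_0}\le\frac{2\delta}{\eta\beta_0}.$$
Choose $\gamma\in\mathcal C_n$ with $\|\gamma-\beta'\|_\infty\le\eta\beta_0/\kappa$. By (2), the number $\theta=\min(1,\|\rho-\gamma\|_\infty/\beta_0)$ has $\mathbb E\theta\le2\eta/\kappa$.

Let $Z=\sum_j\|\Pi S_j\|^2/\gamma_j$. Always $Z\le k\Delta^2/\beta_0\le\kappa\,\mathrm{OPT}/2$. Statements 1 and 2 of Lemma 4 give
$$\mathrm{OPT}(\Pi P)\ge(1-\theta)^2Z\ge Z-\theta\kappa\,\mathrm{OPT}.$$
Finally, $\gamma_j\le(1+\eta)\beta'_j$. Together with (4) and (6), this gives $\mathbb EZ\ge(1-\eta)^5\alpha(\mathcal C)\mathrm{OPT}$, and the lemma follows. ∎

**Theorem 12.** For every fixed $k$, size constraint $\mathcal C$ and $\epsilon>0$, the algorithm runs in polynomial time. It outputs a feasible partition of expected explained variance at least $(\alpha(\mathcal C)-\epsilon)\mathrm{OPT}(P)$.

**Proof.** The numbers $H$ and $\dim W\le k+k^3$ are bounded by constants, and $|\mathcal C_n|\le n^k$. So the running time is polynomial.

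The explained variance of a partition is the squared norm of $(\gamma_j^{-1/2}\frac1n\sum_{p\in P_j}p)_j$. Consider this vector for an optimal partition of $\Pi P$. Some net point is within $\eta$ of its direction. Hence line 6 finds a partition of $P$ of value at least $(1-\eta)^2\mathrm{OPT}(\Pi P)$. Apply Lemma 11. ∎

## 5. NP-Hardness for Size-Constrained $k$-Means

We first hide a uniform label on $[Q]$ in a random matrix. Put $C=\frac1QI-\frac1{Q^2}\mathbf 1\mathbf 1^\top$. This is the covariance of $e_A$ for a uniform $A\in[Q]$, and $\mathrm{tr}\,C<1$.

### 5.1. Setting Parameters

Fix integers $Q\ge2$ and $s\ge1$, and $\epsilon\in(0,1)$. In this section, $\eta=\epsilon/5$.

For a standard Gaussian $v\in\mathbb R^Q$, let $A(v)$ be the index of its largest coordinate, and let $\psi(v)=e_{A(v)}-\mathbf 1/Q$. The covariance of the order-$m$ part of $\psi$ is invariant under permutations and has zero row sums. It therefore equals $w_mC$, where $w_m\ge0$ and $\sum_{m\ge1}w_m=1$. Thus
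$$\psi_b=\sum_{m:\,w_m>0}\sqrt{w_m}\,I_m(\Psi_{m,b}),\qquad\langle\Psi_{m,b},\Psi_{m,b'}\rangle=C_{bb'}.$$
Choose $D$ with $\sum_{m>D}w_m\le\eta^2$. Let $\mathcal M=\{m\le D:w_m>0\}$ and $L=\lceil s/\eta^2\rceil$.

Put $M_1=1$. For $\ell=1,\dots,L$ in turn, let $\delta_\ell$ be given by Theorem 8 for $D,Qs,M_\ell,\eta$, and set
$$\gamma_\ell=\frac{\eta\,\delta_\ell^4}{6s^2D^4M_\ell^2(\sqrt{DM_\ell}+\sqrt s)},\qquad r_\ell=\Big\lceil\max\Big(\frac1{\gamma_\ell},\frac{D^2}{\eta^2}\Big)\Big\rceil,\qquad M_{\ell+1}=M_\ell+\frac{s^2r_\ell^D}{\eta^2}.$$
Let $R\ge\max_\ell r_\ell$ be a multiple of 4. Take a game from Theorem 7 with $\tau=\min_\ell\gamma_\ell^2$. All these parameters are constants.

### 5.2. The Reduction

There are $R$ players. For every pair $\{i,j\}$, independently draw a question pair $(u_{ij},u_{ji})$ from the game. Player $i$ sees $u_i=(u_{ij})_{j\ne i}$. An answer of player $i$ is a tuple $a_i=(a_{ij})_{j\ne i}\in\Sigma^{R-1}$. For $I\subseteq[R]$, write $u_I=(u_i)_{i\in I}$ and $a_I=(a_i)_{i\in I}$.

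A *table* is a family of real functions $F_I(u_I,a_I)$, one for each $I$ with $|I|\in\mathcal M$, that has two properties.

* **(T1)** $F_I(u_I,a_I)=0$ unless the game accepts $(a_{ij},a_{ji})$ on $(u_{ij},u_{ji})$ for all distinct $i,j\in I$.
* **(T2)** The family is invariant under renaming the players by any permutation of $[R]$.

Write $F_I(u)$ for the vector $(F_I(u_I,a_I))_{a_I}$. Tables form a Euclidean space $\mathcal F$ of polynomial dimension, with
$$\langle F,F'\rangle=\sum_{m\in\mathcal M}\mathbb E_u\langle F_{[m]}(u),F'_{[m]}(u)\rangle .$$
By (T2) and the symmetry of the game, any set of size $m$ can replace $[m]$ here.

We define a random linear map $X:\mathcal F\to\mathbb R^Q$. Choose $\ell\in[L]$ uniformly and put $r=r_\ell$. Draw the questions $u$. Draw an independent standard Gaussian $g_{i,a_i}\in\mathbb R^Q$ for each player and each answer. Set
$$(XF)_b=\sum_{m\in\mathcal M}\binom rm^{-1/2}\sum_{\substack{I\subseteq[r]\\|I|=m}}\ \sum_{a_I}F_I(u_I,a_I)\Big\langle\Psi_{m,b},\bigotimes_{i\in I}g_{i,a_i}\Big\rangle.\tag{7}$$
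Distinct terms are orthogonal, so
$$\mathbb E\big[(XF)(XF')^\top\mid\ell,u\big]=C\sum_{m\in\mathcal M}\ \operatorname*{avg}_{I\subseteq[r],\,|I|=m}\langle F_I(u),F'_I(u)\rangle.\tag{8}$$
In particular, $\mathbb E[\|XF\|^2\mid\ell]\le\|F\|^2$.

Put $(r)_m=r(r-1)\cdots(r-m+1)$. Let $T_m(F)$ be the symmetric tensor of order $m$ whose indices are pairs $(i,a_i)$ with $i\le r$, defined as follows. If the $m$ players are distinct and form the set $I$, the entry is $F_I(u_I,a_I)/\sqrt{(r)_m}$. Otherwise it is zero. Given $\ell$ and $u$, formula (7) reads
$$(XF)_b=\sum_{m\in\mathcal M}I_m\big(\Psi_{m,b}\otimes T_m(F)\big).\tag{9}$$
Here the Kronecker product is a tensor of order $m$, indexed by the scalar Gaussians.

**Lemma 13.** In the YES case, there are a table $f$ with $\|f\|\le1$ and a uniform random $A\in[Q]$ such that $\mathbb E\|Xf-(e_A-\mathbf 1/Q)\|\le2\eta$.

**Proof.** Apply the winning strategy $\sigma$ to each coordinate of $u_i$. Let $F_I(u_I,a_I)$ be 1 if $a_i=\sigma(u_i)$ for all $i\in I$, and 0 otherwise. This is a table. Put $f_I=\sqrt{w_{|I|}}\,F_I$, so that $\|f\|\le1$.

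Let $h=r^{-1/2}\sum_{i\le r}e_{(i,\sigma(u_i))}$ and $v=r^{-1/2}\sum_{i\le r}g_{i,\sigma(u_i)}$. Then $v$ is a standard Gaussian, and
$$\psi_b(v)=\sum_m\sqrt{w_m}\,I_m(\Psi_{m,b}\otimes h^{\otimes m}).$$
The unit tensors $T_m(F)$ and $h^{\otimes m}$ have inner product $\sqrt{(r)_m/r^m}\ge1-m^2/(2r)$. Comparing with (9), we get
$$\mathbb E\big[\|Xf-\psi(v)\|^2\mid\ell,u\big]\le D^2/r+\sum_{m>D}w_m\le2\eta^2 .$$
Take $A=A(v)$. ∎

The next lemma is the only place where the soundness of the game is used.

**Lemma 14.** In the NO case, let $F$ be a table with $\|F_I(u)\|^2\le M$ for all $I$ and $u$. For each $r=r_\ell$, every flattening $T$ of $T_m(F)$ satisfies
$$\mathbb E_u\|T\|_4^4\le M^2\big(m^2/r+\sqrt\tau\big).$$

**Proof.** Suppose that $p$ indices are used for rows. Let $I$ and $J$ be tuples of $p$ and $m-p$ players. If these players are all distinct, let $F_{IJ}$ be $F_{I\cup J}(u)$ arranged as a matrix with rows $a_I$ and columns $a_J$. Otherwise let $F_{IJ}=0$. Expanding the trace gives
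$$\|T\|_4^4=\operatorname*{avg}_{(I,J),\,(I',J')}\big\langle F_{IJ},\ F_{IJ'}F_{I'J'}^\top F_{I'J}\big\rangle,$$
where $(I,J)$ and $(I',J')$ range independently over $m$-tuples of distinct players in $[r]$. Every term is at most $M^2$. The two tuples intersect with probability at most $m^2/r$.

Consider a term in which all $2m$ players are distinct. Choose $i\in I$ and $j\in J$, and fix all questions except $(u_{ij},u_{ji})$. Put
$$G=F_{IJ'}F_{I'J'}^\top,\qquad G'=F_{I'J}.$$
Player $j$ does not occur in $G$, and player $i$ does not occur in $G'$. Hence $G$ is a function of $u_{ij}$ alone, and $G'$ is a function of $u_{ji}$ alone. Also $\|G\|^2\le M^2$ and $\|G'\|^2\le M$.

For $a,b\in\Sigma$, let $G_a$ consist of the rows of $G$ with $a_{ij}=a$. Let $G'_b$ consist of the columns of $G'$ with $a_{ji}=b$. The $(a,b)$ block of $GG'$ is $G_aG'_b$. By (T1), the same block of $F_{IJ}$ vanishes unless $(a,b)$ is accepted. Therefore
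$$\langle F_{IJ},GG'\rangle^2\le M\sum_{(a,b)\text{ accepted}}\|G_a\|^2\,\|G'_b\|^2.$$

Let the first prover answer $a$ with probability at least $\|G_a\|^2/M^2$. Let the second independently answer $b$ with probability at least $\|G'_b\|^2/M$. These are valid randomized strategies, so they win with probability at most $\tau$. The right side thus has expectation at most $M^4\tau$. So the term has expectation at most $M^2\sqrt\tau$. ∎

Let $\Gamma$ be a $Q\times s$ matrix with independent $N(0,C)$ columns.

**Lemma 15.** In the NO case, let $U=(F^1,\dots,F^s)$ be tables whose Gram matrix is at most $I$ in the semidefinite order. Then every convex 1-Lipschitz function $\Phi$ on $\mathbb R^{Q\times s}$ satisfies $\mathbb E\Phi(XU)\le\mathbb E\Phi(\Gamma)+4\eta$.

**Proof.** Put $h_I(u)=\sum_t\|F^t_I(u)\|^2$, so that $\sum_m\mathbb Eh_{[m]}\le s$. For each $\ell$, write $U=U^{\rm lo}+U^{\rm mid}+U^{\rm hi}$ by multiplying each $F^t_I(u)$ by the indicators of
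$$h_I\le M_\ell,\qquad M_\ell<h_I\le M_{\ell+1},\qquad h_I>M_{\ell+1}.$$
These operations preserve (T1) and (T2), and they are orthogonal projections of $\mathcal F$. In particular, the Gram matrix $K_\ell$ of $U^{\rm lo}$ satisfies $K_\ell\preceq I$.

*The high part.* By Markov's inequality, some $I\subseteq[r_\ell]$ has $h_I>M_{\ell+1}$ with probability at most $r_\ell^Ds/M_{\ell+1}\le\eta^2/s$. Otherwise $XU^{\rm hi}=0$. Since $\mathbb E\|XU^{\rm hi}\|^2\le s$, Cauchy–Schwarz gives $\mathbb E\|XU^{\rm hi}\|\le\eta$.

*The middle part.* The middle ranges for different $\ell$ are disjoint. Averaging over $\ell$ gives $\mathbb E\|XU^{\rm mid}\|^2\le s/L\le\eta^2$.

*The low part.* Fix $\ell$. By (8), the covariance of $XU^{\rm lo}$ given $u$ is $C\otimes\hat K(u)$, where $\mathbb E\hat K=K_\ell$. Each entry of $\hat K$ is a sum of at most $D$ averages $\operatorname{avg}_I\varphi_I(u_I)$ with $|\varphi_I|\le M_\ell$.

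Expand the $\varphi_I$ in the orthogonal Hoeffding decomposition over the independent question pairs. One question pair affects at most a fraction $2D/r_\ell$ of the sets $I$. So a given nonconstant component is nonzero for at most this fraction of the $\varphi_I$. Applying Cauchy–Schwarz to each component and summing gives
$$\mathrm{Var}\big(\operatorname{avg}_I\varphi_I\big)\le\frac{2D}{r_\ell}\operatorname{avg}_I\mathrm{Var}(\varphi_I)\le\frac{2DM_\ell^2}{r_\ell}.$$
Hence each entry of $\hat K$ has variance at most $2D^3M_\ell^2/r_\ell$.

Since $\|\Psi_{m,b}\|\le1$, taking the Kronecker product with $\Psi_{m,b}$ increases neither the norm of a tensor nor the 4-norms of its flattenings. We apply Chebyshev's inequality to the $s^2$ entries of $\hat K$. We apply Lemma 14 and Markov's inequality to the at most $sD^2$ flattenings. It follows that the hypotheses of Theorem 8 hold for (9), with target covariance $C\otimes K_\ell$, except on a set of $u$ of probability at most
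$$3s^2D^4M_\ell^2\,\delta_\ell^{-4}\Big(\frac1{r_\ell}+\sqrt\tau\Big)\le\frac{\eta}{\sqrt{DM_\ell}+\sqrt s}.$$

Let $G_\ell\sim N(0,C\otimes K_\ell)$. For an exceptional $u$, the conditional second moment of $XU^{\rm lo}$ is at most $DM_\ell$, and the second moment of $G_\ell$ is at most $s$. The two expectations of $\Phi$ then differ by at most $\sqrt{DM_\ell}+\sqrt s$. Consequently,
$$\mathbb E[\Phi(XU^{\rm lo})\mid\ell]\le\mathbb E\Phi(G_\ell)+2\eta .$$
Because $K_\ell\preceq I$, the matrix $\Gamma$ is distributed as $G_\ell$ plus an independent centered Gaussian. Jensen's inequality gives $\mathbb E\Phi(G_\ell)\le\mathbb E\Phi(\Gamma)$. Adding the errors from the three parts proves the lemma. ∎

**Theorem 16.** Fix $Q\ge2$, $s\ge1$ and $\epsilon>0$. Let $X$ be uniform on a given list of rational $Q\times d$ matrices with $\mathbb EX=0$. It is NP-hard to distinguish the following cases.

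* YES: There are $f\in\mathbb R^d$ with $\|f\|\le1$ and a uniform $A\in[Q]$, jointly distributed with $X$, such that $\mathbb E\|Xf-(e_A-\mathbf 1/Q)\|\le\epsilon$.
* NO: $\mathbb E\Phi(XU)\le\mathbb E\Phi(\Gamma)+\epsilon$ for every $d\times s$ matrix $U$ of operator norm at most 1 and every convex 1-Lipschitz $\Phi$.

**Proof.** It remains to make (7) finite and rational. Formula (7) has a constant number of terms. Each is one entry of $F$, times a constant, times a product of distinct scalar Gaussians. Each such entry has second moment at most $\|F\|^2$.

Replace the constants by nearby rationals. Replace each scalar Gaussian by an $L_2$-close symmetric rounding that is uniform on a finite list of rationals. At a sufficiently fine constant precision, the resulting map $X'$ has $\mathbb EX'=0$ and $\mathbb E\|XF-X'F\|^2\le\eta^2\|F\|^2/s$ for all $F$. This adds at most $\eta$ to the errors in Lemmas 13 and 15.

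Let $\Omega$ be the uniform sample space of the questions. Its size is polynomial, and it is a perfect square because $\binom R2$ is even. Listing the values $F_{[m]}(u_{[m]},a_{[m]})/\sqrt{|\Omega|}$ over all sample points, answers and $m\in\mathcal M$ embeds $\mathcal F$ isometrically as a rational subspace of some $\mathbb R^d$. Compose $X'$ with the orthogonal projection onto this subspace, which is computable in polynomial time. The projection does not increase operator norms, so Lemmas 13 and 15 give the two cases. ∎

### 5.3. From a Model to a Point Set

**Theorem 17.** For every fixed $k$, size constraint $\mathcal C$ and $\epsilon>0$, there is $v>0$ such that it is NP-hard to distinguish $\mathrm{OPT}(P)\ge v$ from $\mathrm{OPT}(P)<(\alpha(\mathcal C)+\epsilon)v$.

**Proof.** Choose a model and a label $J$, with law $\beta\in\mathcal C$, such that
$$\mathrm{val}(\tilde x)<(\alpha(\mathcal C)+\epsilon/2)\,B(x,J).$$
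By (1), a small perturbation followed by recentering makes all values and probabilities of the model rational. By Lemma 4(2), we may also take $\beta$ rational.

For a suitable $Q\geq 2$, there are rational $k\times Q$ matrices $Z_\xi$ such that $z$, given $\xi$, is distributed as a uniformly random column of $Z_\xi$. Then $Z_\xi\mathbf 1=0$ and $Z_\xi CZ_\xi^\top=\mathrm{Cov}(z\mid\xi)$. Let $\lambda=\max_\xi\|Z_\xi\|$.

Take $X$ from Theorem 16, with $s=k^2$ and a small error $\epsilon'$, independently of $\xi$. Let $P$ be a multiset whose uniform distribution is that of
$$p=(y,\ Z_\xi X).$$
It is centered and has polynomial size. Replicate it so that $\beta\in\mathcal C_n$.

**Case 1: YES.** The map $p\mapsto(y,Z_\xi Xf)$ is a linear contraction. Its value is within expected distance $\lambda\epsilon'$ of $(y,Z_\xi e_A)$, which is distributed as $x$. Transfer the label $J$ through this coupling. Lemma 4(1) gives
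$$\sqrt{\mathrm{OPT}(P)}\ge\sqrt{B(x,J)}-\lambda\epsilon'/\sqrt{\beta_0}.$$

**Case 2: NO.** Consider a feasible partition with proportions $\gamma$ and explained variance $B>0$. Put $v_j=\mu(P_j)/\sqrt B$, so that $\sum_j\gamma_j\|v_j\|^2=1$. Write $v_j=(a_j,V_j)$, where $V_j$ is a $k\times d$ matrix. Let the columns of $U$ be an orthonormal basis of the span of the rows of all $V_j$, padded with zeros to $k^2$ columns. Put $\tilde v_j=(a_j,V_jU)$. Then $\|\tilde v_j\|=\|v_j\|$ and
$$\langle p,v_j\rangle=\langle(y,Z_\xi XU),\tilde v_j\rangle .$$

Fix $t\in\mathbb R^k$. Given $\xi$, the quantity $\max_j(\langle p,v_j\rangle-t_j)$ is a convex function of $XU$ with Lipschitz constant at most $\lambda/\sqrt{\beta_0}$. The vector $(y,Z_\xi\Gamma)$ is distributed as $\tilde x$. Hence
$$\sqrt B\le\mathbb E\max_j(\langle p,v_j\rangle-t_j)+\sum_j\gamma_jt_j\le\mathbb E\max_j(\langle\tilde x,\tilde v_j\rangle-t_j)+\sum_j\gamma_jt_j+\frac{\lambda\epsilon'}{\sqrt{\beta_0}}.$$
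By Kantorovich duality [25, Theorem 5.10], the infimum over $t$ of the first two terms on the right is the supremum of $\mathbb E\langle\tilde x,\tilde v_{J'}\rangle$ over labels $J'$ with law $\gamma$. By Cauchy–Schwarz, this supremum is at most $\sqrt{\mathrm{val}(\tilde x)}$. Thus
$$\sqrt{\mathrm{OPT}(P)}\le\sqrt{\mathrm{val}(\tilde x)}+\lambda\epsilon'/\sqrt{\beta_0}.$$

A sufficiently small $\epsilon'$ gives the stated gap. ∎

## 6. The Threshold for Balanced $k$-Means

Let $c\ge1$ be rational, let $\mathcal C$ be the $c$-balanced constraint, and write $\alpha_{k,c}=\alpha(\mathcal C)$. In this section,
$$L=\lfloor\log_2c\rfloor+1,\qquad a=\frac1{ck},$$
and all implied constants are absolute. Let $\omega_t$ be the expected maximum of $t$ independent standard Gaussians. Recall that $\omega_t^2=\Theta(\log t)$ for $t\ge2$, and that $\omega_t^2\sim2\ln t$.

**Lemma 18.** For a centered $x$ and disjoint events $S_1,\dots,S_k$,
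$$\mathrm{val}(x)\ge\frac1{144}\sum_j\frac{\|\mathbb E[x1_{S_j}]\|^2}{\Pr[S_j]+a}.$$

**Proof.** Using independent randomness, split each $S_j$ into $\lceil k\Pr[S_j]\rceil$ equal pieces. There are at most $2k$ pieces, each of probability at most $1/k$. When an event is actually split, its pieces have probability at least $1/(2k)\ge a/2$. So the sum decreases by a factor of at most 3.

Keep the best $h=\lfloor k/2\rfloor$ pieces, adding empty ones if needed. This loses a further factor of at most 6. Call these pieces $S_1,\dots,S_h$, with probabilities $\rho_j$ and union $S$.

Give $j\le h$ the weight $\max(\rho_j,a)$, and give $j>h$ the weight $1/k$. The weights lie in $[a,1/k]$ and have sum in $[1/2,1]$. Normalizing them gives $\beta\in\mathcal C$. Assign label $j$ with conditional probability
$$\beta_j+\tfrac12(1_{S_j}-\rho_j)\quad(j\le h),\qquad\beta_j-\frac{1_S-\Pr[S]}{2(k-h)}\quad(j>h).$$
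These numbers are nonnegative, sum to 1, and have means $\beta_j$. For $j\le h$, we have $\mathbb E[x1_{J=j}]=\frac12\mathbb E[x1_{S_j}]$ and $\beta_j\le2(\rho_j+a)$. This loses a last factor of 8. ∎

**Lemma 19.** $\alpha_{k,c}=\Omega(\log(1+k/L)/k)$, and $\alpha_{k,1}\ge\omega_k^2/(k+\omega_k^2)$.

**Proof.** Take a model and a label $J$ with law $\beta\in\mathcal C$. Write $B(x,J)=\Lambda_0+\Lambda_1$, where $\Lambda_0=B(y,J)$ and $\Lambda_1=B(z,J)$. Since $y$ is part of $\tilde x$, we have $\mathrm{val}(\tilde x)\ge\Lambda_0$. We may assume $\Lambda_1>0$.

Put $\mu_j=\mathbb E[z\mid J=j]$. The expression $\Lambda_1^{-1/2}\sum_{j\le k}\sqrt{\beta_j}\langle\mu_j,g_j\rangle$ is the coordinate of $\tilde x$ along a unit vector. Its variance given $\xi$ is
$$\sigma^2=\Lambda_1^{-1}\sum_j\beta_j\,\mathbb E[\langle\mu_j,z\rangle^2\mid\xi].$$
Using $k$ disjoint groups of the $g_t$, we obtain $k$ orthonormal directions. The coordinates of $\tilde x$ along them are $\sigma G_1,\dots,\sigma G_k$, where the $G_i$ are independent standard Gaussians, independent of $\xi$.

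Let $\nu^2=\mathbb E[1/\beta_J\mid\xi]$, so that $\mathbb E\nu^2=k$. Conditional Cauchy–Schwarz gives $\Lambda_1=\mathbb E\langle\mu_J,z\rangle\le\sqrt{\Lambda_1}\,\mathbb E[\nu\sigma]$. Thus
$$\mathbb E[\nu\sigma]\ge\sqrt{\Lambda_1}.\tag{10}$$

If $c=1$, then $\nu^2=k$. The label $\arg\max_iG_i$ is uniform, and its value is at least $\omega_k^2(\mathbb E\sigma)^2\ge\omega_k^2\Lambda_1/k$. Together with $\mathrm{val}(\tilde x)\ge\Lambda_0$, this proves the second claim.

For general $c$, put $\nu_\ell^2=2^\ell/\max_j\beta_j$ for $0\le\ell<L$. The events $E_\ell=\{\nu_\ell^2\le\nu^2<2\nu_\ell^2\}$ partition the types. Let $t=\max(2,\lfloor k/L\rfloor)$, and split each $E_\ell$ into $t$ events according to $\arg\max_{i\le t}G_i$. Over these $tL$ events, the sum in Lemma 18 is at least
$$\omega_t^2\sum_\ell\frac{\mathbb E[\sigma1_{E_\ell}]^2}{\Pr[E_\ell]+ta}\ \ge\ \omega_t^2\,\frac{\big(\sum_\ell\nu_\ell\,\mathbb E[\sigma1_{E_\ell}]\big)^2}{\sum_\ell\nu_\ell^2(\Pr[E_\ell]+ta)}\ \ge\ \frac{\omega_t^2\Lambda_1}{6k}.$$
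The last step uses (10), $\sum_\ell\nu_\ell^2\Pr[E_\ell]\le k$, and $\sum_\ell\nu_\ell^2\le2ck$.

If $tL>k$, then $t=2$, and the best $k$ events retain a fraction $k/(2L)$ of the sum. In either case, Lemma 18 gives $\mathrm{val}(\tilde x)=\Omega(\log(1+k/L)/k)\,\Lambda_1$. Combine this with $\mathrm{val}(\tilde x)\ge\Lambda_0$. ∎

**Lemma 20.** $\alpha_{k,c}=O(\log(1+k/L)/k)$, $\ \alpha_{k,1}\le2\ln k/(k-1)$, and $\alpha_{2,1}\le2/\pi$.

**Proof.** All models in this proof have $y=0$.

For $c=1$, take one type and $z=\sqrt k(e_A-\mathbf 1/k)$, with $A$ uniform on $[k]$. Then $\mathrm{val}(x)=k-1$. Every unit projection of $\tilde x$ is Gaussian with variance at most 1. Conditioned on an event of probability $1/k$, such a variable has mean at most $\sqrt{2\ln k}$, by Jensen's inequality applied to its exponential. For $k=2$, the largest possible mean is $\sqrt{2/\pi}$. This proves the last two claims.

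For general $c$, let $p=2^{1-L}/k\ge a$. Type $\ell\in\{0,\dots,L-1\}$ has probability $2^{-\ell-1}$. Given this type, $z$ equals each of the $2k$ vectors $\pm e_j$ with probability $2^\ell p/2$, and is zero otherwise. The remaining probability goes to a type with $z=0$. Each event $\{z=e_j\}$ has probability $Lp/4$. Lemma 18 gives $\mathrm{val}(x)=\Omega(kLp)$.

Let $w=2^\ell$ on type $\ell$, and $w=0$ on the remaining type. The Gaussian part of $\tilde x$ is $\sqrt{pw}$ times a standard Gaussian vector. For any label $J$, let $\theta_j=\|\mathbb E[\tilde x\mid J=j]\|/\sqrt p$, and let $Y_j$ be the coordinate of $\tilde x/\sqrt p$ in the direction of that mean. For every $b>0$,
$$\frac{B(\tilde x,J)}p=\mathbb E[2\theta_JY_J-\theta_J^2]\le\frac{bL}2+\sum_j\mathbb E(2\theta_jY_j-\theta_j^2-bw)^+ .$$

A standard Gaussian $G$ satisfies $\mathbb E(G-t)^+\le\frac12e^{-t^2/2}$ for $t\ge0$. Hence, for $\theta\ge0$,
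$$\mathbb E(2\theta G-\theta^2-b)^+\le\theta e^{-\theta^2/8}e^{-b/4}.$$
Type $\ell$ contributes half of the left side, at $\theta=2^{-\ell/2}\theta_j$, to the $j$-th summand. The sum of $\theta e^{-\theta^2/8}$ over a geometric progression of ratio $\sqrt2$ is $O(1)$. Therefore $B(\tilde x,J)/p\le bL/2+O(ke^{-b/4})$. Taking $b=4\ln(1+k/L)$ gives $\mathrm{val}(\tilde x)=O(pL\log(1+k/L))$. ∎

**Lemma 21.** $\alpha_{2,1}\ge2/\pi$.

**Proof.** Write a uniform label as $J\in\{\pm1\}$, so that $B(x,J)=\|\mathbb E[Jy]\|^2+\|\mathbb E[Jz]\|^2$. Let $b=\mathbb E[J\mid\xi]$. Let $v$ be a unit vector in the direction of $\mathbb E[Jz]$, and let $\sigma^2=\mathrm{Var}(\langle v,z\rangle\mid\xi)$. Conditional Cauchy–Schwarz gives
$$\|\mathbb E[Jz]\|\le\mathbb E\big[\sigma\sqrt{1-b^2}\big].$$

In the Gaussian copy, write $\langle v,g_1\rangle=\sigma G$, with $G$ standard and independent of $\xi$. Define $t=t(\xi)$ by $\int_0^te^{-s^2/2}ds=b$, and put $J'=\mathrm{sign}(G+t)$. With $\lambda=\sqrt{2/\pi}$,
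$$\mathbb E[J'\mid\xi]=\lambda b,\qquad\mathbb E[J'G\mid\xi]=\lambda e^{-t^2/2}.$$

As a function of $t$, the sum $b^2+e^{-t^2}$ is even and equals 1 at zero. Its derivative $2e^{-t^2/2}(b-te^{-t^2/2})$ is nonnegative for $t\ge0$. So $e^{-t^2/2}\ge\sqrt{1-b^2}$.

It follows that $J'$ is uniform, that $\mathbb E[J'y]=\lambda\mathbb E[Jy]$, and that $\mathbb E[J'\sigma G]\ge\lambda\|\mathbb E[Jz]\|$. Hence $B(\tilde x,J')\ge\lambda^2B(x,J)$. ∎

**Theorem 22.** For all $k\ge2$ and rational $c\ge1$,
$$\alpha_{k,c}=\Theta\Big(\frac1k\log\Big(1+\frac k{\log2c}\Big)\Big).$$
Moreover, $\alpha_{k,1}=(2+o(1))\ln k/k$ as $k\to\infty$, and $\alpha_{2,1}=2/\pi$. For fixed $k$, $c$ and $\epsilon>0$, the explained variance of $c$-balanced $k$-means has a randomized polynomial-time $(\alpha_{k,c}-\epsilon)$-approximation, and an $(\alpha_{k,c}+\epsilon)$-approximation is NP-hard.

**Proof.** The estimates follow from Lemmas 19, 20 and 21. The last statement follows from Theorems 12 and 17. ∎
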